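\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ux}{\underline{x}}

\begin{document}

\title{No-Fee Pledges, Homogeneous Goods, Directed Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a sequential search market in which each firm may publicly pledge
to charge no fixed fee. The pledge restricts the firm to a linear price,
which buyers must still search to learn. Buyers have identical demands with
increasing elasticity and decreasing marginal revenue. Although the pledge
lowers revenue per customer at every level of buyer surplus, firms that make
it earn strictly more than rivals that keep two-part tariffs. This holds in
every pricing equilibrium, for any number of firms and any positive search
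cost. With a continuum of firms, the unique equilibrium outcome is that all
firms pledge, which lowers profits and total surplus. With $n$ firms that
choose pure pledging strategies, at most $O(\log n)$ keep their fees for a
given search cost. For a given $n$ and smooth demand, two-part tariffs
survive if search is sufficiently cheap.
\end{abstract}

\newpage

\section{Introduction}\label{s:intro}

We ask whether two-part tariffs survive in a search market when a seller can
announce that it does not use them. Such announcements are common.
Electricity is sold with no standing charge, loans with no arrangement fee,
and foreign currency with no commission. A buyer who sees one of these
claims learns the form of the tariff. To learn its level she still has to
obtain a quote.

The question is prompted by \citet{atayev2021}, who introduces nonlinear
prices into the search model of \citet{stahl1989}. He finds that firms set
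the unit price at marginal cost and compete in fixed fees, and that buyers
would be better off with linear prices. In his model no firm wants to drop
its fee, because a two-part tariff delivers any given surplus to a buyer at
a higher profit. However, buyers there learn nothing about a firm until they
visit it. If they knew which firms had no fee, they might go to those firms
first.

We therefore add a stage in which each firm may pledge to use a linear
price. The pledge does not cap that price, and it gives the firm no option
that its rivals lack. It attracts buyers with search costs, but these buyers
induce the firm to raise its price, and the inflow stops once the firm is
expected to be as expensive as the others. The issue is whether the
additional customers make up for the deadweight loss on each sale.

Our main result is that they always do when marginal revenue is decreasing.
In every pricing equilibrium, each firm without a fee earns strictly more
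than each firm with one. The number of firms, the number of pledges, the
search cost and the share of informed buyers do not matter for this ranking.
The reason is that the cost of the pledge depends on the average deadweight
loss of linear pricing, whereas the inflow of buyers depends on the marginal
deadweight loss. We show that the ratio of the two profits is a value of a
simple function of the demand curve, and that decreasing marginal revenue
keeps this function below one.

We then study who pledges. With a continuum of firms everybody does, however
small the search cost is. The unique outcome is Stahl's linear-price
equilibrium, even though efficient tariffs are available and would give all
firms higher profits. In an oligopoly a firm also considers how its rivals
respond. For a given number of firms and a small search cost this response
deters the first pledge. For a given search cost, on the other hand, the
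number of firms that keep their fees grows at most logarithmically with the
number of firms.

With a continuum of firms, pledges benefit buyers if the share of informed
buyers is fixed. This can change when buyers choose whether to become
informed at a common cost. For a class of demands that includes linear
demand, every equilibrium with pledges and price dispersion is then worse
for buyers than some equilibrium without pledges.

Our paper is related to two lines of research. The first concerns price
dispersion \citep{varian1980,burdettjudd1983,stahl1989}. Like
\citet{atayev2021} we treat firms as competing in utilities, an approach due
to \citet{armstrongvickers2001}. \citet{shelegiawilson2021} use it to study
sales by firms that differ in the profit they obtain from a given utility,
with the firms' shares of uninformed buyers as parameters. In our paper
these shares adjust, and the adjustment drives the result. The closest
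argument is that of \citet{bayeetal1992}. They let uninformed buyers choose
among identical firms and use stochastic dominance to rule out asymmetric
equilibria. We extend their idea to sequential search and to firms with
different tariffs, where it yields a ranking of profits. That limits on
pricing can harm buyers by discouraging search is known from the work of
\citet{fershtmanfishman1994} and \citet{armstrongetal2009} on price caps.
Our result on information acquisition also covers markets in which the
highest offer is determined by the reservation price.

The second line concerns commitment to a way of pricing. In
\citet{thissevives1988} firms choose the flexible pricing policy although
they may all prefer the restricted one. Our dilemma runs the other way. The
idea that sellers attract searching buyers by tying their own hands appears
in \citet{wernerfelt1994} and \citet{lalmatutes1994}, and in
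\citet{rhodes2015} an advertised price shapes beliefs about unadvertised
ones. Here no price is advertised, and a pledge can pay even when it leaves
the firm's expected offer no better than those of its rivals. We are not
aware of an earlier version of the profit ranking, or of the foundation it
provides for linear prices in Stahl's model.

Section~\ref{s:model} presents the model. Section~\ref{s:eq} analyzes
equilibria and Section~\ref{s:welfare} welfare. Section~\ref{s:ext}
considers information acquisition and irregular demand, and
Section~\ref{s:concl} concludes.

\section{Model}\label{s:model}

A homogeneous good is produced at zero cost by $n\geq2$ firms. There is a
unit mass of buyers with quasilinear utility and common demand $q(p)$. Each
buys from one firm. A share $\lambda\in(0,1)$ are \emph{shoppers}, who see
all offers. The rest are \emph{nonshoppers}, who visit firms one at a time
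in an order of their choice. The first visit is free, each further visit
costs $s>0$, and recall is free.

Demand is continuous on $[0,\overline p]$ with $q(\overline p)=0$, and twice
continuously differentiable with $q'<0$ on $(0,\overline p)$. As in
\citet{atayev2021}, the elasticity $\eta(p)=-pq'(p)/q(p)$ is strictly
increasing. Revenue $\pi(p)=pq(p)$ then has a unique maximizer $p^m$. We
call demand \emph{regular} if marginal revenue is nonincreasing in quantity
or, equivalently, if $1/q$ is convex. Every log-concave demand is regular.

Each firm has one of two \emph{formats}. A \emph{fee firm} (format $F$) may
use any tariff. A \emph{no-fee firm} (format $L$) has pledged to use a
linear price. Let $S=\int_0^{\overline p}q(p)\,dp$. We say that a firm makes
the \emph{offer} $x$ if it leaves a buyer the surplus $S-x$, so that lower
offers are better for buyers. We write $\phi_j(x)$ for the resulting revenue
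per customer under format $j$.

A fee firm delivers $x$ most profitably with a zero unit price and a fee of
$x$. Thus $\phi_F(x)=x$ on $X_F=[0,S]$. A no-fee firm with price $p$ makes
the offer $x(p)=\int_0^pq(u)\,du$. Its revenue $\phi_L=\phi$ is defined by
\[
 \phi(x(p))=\pi(p),\qquad\text{so that}\qquad \phi'(x(p))=1-\eta(p).
\]
We disregard the dominated prices above $p^m$ and let $X_L=[0,x^m]$, where
$x^m=x(p^m)<S$. On this interval $\phi$ is strictly increasing and strictly
concave, and $\phi(x)<x$ for $x>0$. It is convenient to set
$\phi(x)=\pi(p^m)$ for $x>x^m$, which keeps $\phi$ concave and continuously
differentiable.

First, firms simultaneously choose formats, and everyone observes them.
Second, firms simultaneously choose offers $x_i$, possibly at random. Third,
buyers search and buy.

We use reservation price equilibria with passive beliefs. Define the
\emph{index} $r_i$ of firm $i$ by $\E(r_i-x_i)^+=s$. By
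\citet{weitzman1979}, it is optimal to visit firms in increasing order of
their indices, to stop if the best offer seen is below the lowest remaining
index, and to continue if it is above. The free first visit lowers the cost
of all search plans equally and does not affect this rule. A \emph{pricing
equilibrium} for given formats consists of optimal offer distributions and
buyer behavior that follows this rule. Buyers purchase when indifferent to
leaving the market, and may break all other ties in any way. We do not
impose symmetry. An \emph{equilibrium} consists of a pricing equilibrium for
every profile of formats, together with pure format choices that are mutual
best responses.

Two benchmarks will be useful. Let $\alpha=(1-\lambda)/n$. If all firms have
format $j$, the symmetric pricing equilibrium has offers $x(z)$, with $z$
uniform on $[0,1]$, given by
\begin{equation}\label{eq:bench}
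 \phi_j(x(z))=\frac{\alpha\,\phi_j(\ox)}{\alpha+\lambda z^{n-1}},\qquad
 \ox=\min\{e+s,\max X_j\},\qquad e=\int_0^1x(z)\,dz.
\end{equation}
The solution is unique because, by concavity of $\phi_j$, the first equation
makes $\ox-e$ strictly increasing in $\ox$. For $j=L$ this is the
equilibrium of \citet{stahl1989}. For $j=F$ it is that of
\citet[Proposition~1]{atayev2021}, in which
\begin{equation}\label{eq:beta}
 \ox=\min\left\{\frac{s}{\beta(\alpha)},S\right\},\qquad\text{where}\quad
 \beta(a)=1-\int_0^1\frac{a\,dz}{a+\lambda z^{n-1}}.
\end{equation}

\section{Equilibrium}\label{s:eq}

We first compare profits for arbitrary formats. We then study the choice of
formats, both in an oligopoly and in a market with a continuum of firms.

\subsection{Prices and Profits}

Fix the formats and a pricing equilibrium. For firm $i$, let $\Pi_i$ be its
profit, $a_i$ the mass of nonshoppers who visit it first, and $e_i$ its mean
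offer. Let $\ux_i$ and $\ox_i$ be the endpoints of its support, and let
$\ox=\max_i\ox_i$. Denote by $\rho$ the second-lowest index, counting ties.
Finally, define
\[
 G_i(x)=\Pr(x_i\geq x),\qquad
 \Lambda_i(x)=\lambda\prod_{j\neq i}G_j(x),\qquad
 B_i(x)=\frac{\Pi_i}{\phi_i(x)}-a_i .
\]
Here $\Lambda_i(x)$ is the mass of shoppers that the offer $x$ attracts if
it wins all ties, and $B_i(x)$ is the mass it must attract to yield the
equilibrium profit. The first lemma, proved in the appendix, collects what
we need to know about these objects.

\begin{lemma}\label{lem:basic}
Every pricing equilibrium has the following properties.
\begin{enumerate}
\item[(i)] All profits are positive, $\ox\leq\rho$, and no nonshopper visits
a second firm. If $a_i>0$, then $e_i=\min_je_j$.
\item[(ii)] $\Lambda_i(x)\leq B_i(x)$ for $0<x\leq\min\{\rho,S\}$, with
equality on the support of firm $i$, which excludes zero.
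\item[(iii)] If firm $i$ and another firm both have an atom at $y$, then
$\Lambda_i(y)=0$.
\item[(iv)] There is a firm $i$ with $B_i(\ox)=0$ and $e_j\geq\ox-s$ for all
$j\neq i$. Moreover, $\ox\leq2s(1+2^{n-1}/\lambda)$.
\end{enumerate}
\end{lemma}

Since nonshoppers choose where to go, no firm can be stochastically more
expensive than another. This is our version of the observation of
\citet{bayeetal1992}.

\begin{lemma}\label{lem:dom}
Let $i\neq j$. If $G_i\leq G_j$ on the support of firm $i$, then $G_i=G_j$,
and this common distribution is not a point mass.
\end{lemma}

To see this, take any $x$ with $G_i(x)>0$ and let $y$ be the smallest point
of $i$'s support with $y\geq x$. Then $G_i(x)=G_i(y)\leq G_j(y)\leq G_j(x)$.
Hence $G_i\leq G_j$ everywhere. Suppose that the distributions differ. Then
$e_j>e_i$, so $a_j=0$ and $\Lambda_j(\ox_j)=B_j(\ox_j)>0$. It follows that
$G_j(\ox_j)\geq G_i(\ox_j)>0$. As $\ox_i\leq\ox_j$, both firms have an atom
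at $\ox_j$, contrary to Lemma~\ref{lem:basic}(iii). Finally, suppose that
both firms offer $y$ for sure. By Lemma~\ref{lem:basic}(iii), a third firm
$k$ has $G_k(y)=0$. Then $G_k\leq G_i$ and $G_k\neq G_i$, which we have just
ruled out.

We next turn this restriction on distributions into a restriction on
profits.

\begin{lemma}\label{lem:cross}
Let $i\neq j$ and $D=B_i-B_j$. Then $D(\ux_j)\geq0$, and $D$ is not strictly
increasing on $(0,\max\{\ox_i,\ox_j\}]$.
\end{lemma}

Write $H=\lambda\prod_{k\neq i,j}G_k$, so that
$\Lambda_i-\Lambda_j=H(G_j-G_i)$. Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:two}
\begin{aligned}
 H(G_j-G_i)&\geq D\quad\text{on the support of firm }i,\\
 H(G_j-G_i)&\leq D\quad\text{on the support of firm }j.
\end{aligned}
\end{equation}
As $G_j(\ux_j)=1$, the second line yields $D(\ux_j)\geq0$. If $D$ were
strictly increasing, the first line would give $G_j>G_i$ at all points of
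$i$'s support above $\ux_j$. At its other points $G_j=1$.
Lemma~\ref{lem:dom} would then imply that $G_i=G_j$ and that the support
contains a point above $\ux_j$. At that point we have a contradiction.

Now take one firm of each format. Differentiation gives
\begin{equation}\label{eq:J}
 (B_L-B_F)'(x)=\frac{\Pi_F-J(x)\Pi_L}{x^2},\qquad\text{where}\quad
 J(x)=\frac{x^2\phi'(x)}{\phi(x)^2}.
\end{equation}
The function $J$ depends on demand alone.

\begin{lemma}\label{lem:J}
If demand is regular, then $J(x)<1$ for all $x>0$.
\end{lemma}

For $x\geq x^m$ we have $J(x)=0$. Take $0<p<p^m$ and write
$\eta=\eta(p)\in(0,1)$. The convex function $1/q$ lies above its tangent at
$p$, so that $q(u)\leq q(p)/[1-\eta(1-u/p)]$ for $u\leq p$. Integration
gives $x(p)/\pi(p)\leq-\ln(1-\eta)/\eta$. Defining $y>0$ by
$1-\eta=\exp(-2y)$, we obtain
\[
 \sqrt{J(x(p))}=\sqrt{1-\eta}\;\frac{x(p)}{\pi(p)}\leq\frac{y}{\sinh y}<1 .
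\]

We can now state the main result.

\begin{proposition}\label{prop:rank}
A pricing equilibrium exists for every profile of formats. In every pricing
equilibrium, firms with the same format have the same profit, the same mass
of nonshoppers and the same offer distribution. If both formats are present,
then
\[
 \Pi_F=J(\hat x)\,\Pi_L\qquad\text{for some }\hat x\in(0,\ox).
\]
In particular, if demand is regular, every no-fee firm earns strictly more
than every fee firm.
\end{proposition}

The first two statements are proved in the appendix. For the third, suppose
that the continuous derivative in \eqref{eq:J} had no zero in $(0,\ox)$.
Then either $B_L-B_F$ or $B_F-B_L$ would be strictly increasing, which
Lemma~\ref{lem:cross} excludes. The last statement follows from
Lemma~\ref{lem:J}.

For the intuition, write
\[
 \frac1{J(x)}=\frac{\phi(x)}{x}\times\frac{\phi(x)}{x\phi'(x)} .
\]
The first factor is below one and measures the revenue per customer that a
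no-fee firm retains. The second is above one and measures its gain in
customers. A no-fee firm benefits less than a fee firm from worsening its
offer, since part of what it takes from buyers is wasted. It is therefore
willing to make the same offers as a fee firm only if it has more customers.
Nonshoppers move toward it until this is the case. Lemma~\ref{lem:J} says
that the second factor outweighs the first.

\subsection{Choice of Format}

A firm that considers a pledge compares its own profits in two different
pricing equilibria. Earning more than its rivals afterwards is not enough to
make the pledge worthwhile.

\begin{proposition}\label{prop:olig}
An equilibrium exists. Moreover:
\begin{enumerate}
\item[(i)] Suppose that $q$ is twice continuously differentiable on
$[0,\overline p)$ with $q'(0)<0$. Fix $n$ and $\lambda$. For all
sufficiently small $s$ there is an equilibrium in which no firm pledges.
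\item[(ii)] Suppose that demand is regular. Fix $s$ and $\lambda$. There is
a constant $C$ such that, for every $n$ and in every equilibrium, at most
$C\ln n$ firms are fee firms.
\end{enumerate}
\end{proposition}

We give the proof in the appendix. In part (i), the first pledge takes
nonshoppers from the other firms, which then compete harder for shoppers.
This lowers all profits by a proportion of order at least $s$. The pledging
firm's advantage over its rivals is only $O(s^2)$, so it loses whichever
pricing equilibrium follows.

In part (ii), the presence of one no-fee firm forces the fee firms to match
its mean offer in order to be visited. They must then give sizable discounts
with a probability bounded away from zero. When many firms do so, most of
these discounts win almost no shoppers. They can be optimal only if the fee
firms also have almost no nonshoppers. As a result, the profit of a fee firm
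falls exponentially with the number of such firms.

\subsection{Small Firms}\label{ss:small}

The obstacle in Proposition~\ref{prop:olig}(i) is the effect of one firm on
the market. We now remove it. There is a unit mass of firms, and each
shopper sees the offers of $n$ firms drawn at random, choosing uniformly
among the best. Nonshoppers choose the format of each firm they visit. If
only one format is available, offers are again given by \eqref{eq:bench}.

An equilibrium specifies shares $\theta_L+\theta_F=1$ of the two formats and
a reservation value $r$. For each format $j$ it also specifies a mass
$a_j\geq0$ of nonshopper visits per firm and an offer distribution with
index $r_j$. We require the following.
\begin{enumerate}
\item[(a)] The offers of format $j$ maximize profit, given the market
distribution of offers and given that the $a_j$ visitors buy if and only if
$x\leq r$.
\item[(b)] $r_j\geq r$, with equality if $a_j>0$.
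\item[(c)] $\sum_j\theta_ja_j\Pr(x_j\leq r)=1-\lambda$.
\item[(d)] Only formats with the highest profit are used.
\end{enumerate}
Conditions (a) and (b) also apply to an unused format. As is usual in
models of competitive search \citep{moen1997}, a deviating firm thus expects
buyers to arrive until it is no more attractive than the market.\footnote{If
the mean offer in the market exceeds $x^m$, a no-fee firm remains more
attractive however many buyers arrive. Its profit is then unbounded, and (b)
rules this case out.}

\begin{proposition}\label{prop:small}
Suppose that demand is regular. For all $n\geq2$, $\lambda\in(0,1)$ and
$s>0$, the market with a continuum of firms has an equilibrium. In every
equilibrium all firms pledge, and offers are those of \citet{stahl1989},
given by \eqref{eq:bench} with $j=L$.
\end{proposition}

The proof, in the appendix, adapts the argument behind
Proposition~\ref{prop:rank}. An example shows the magnitudes. Let
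$q(p)=1-p$, and suppose that all firms charge fees with a mean of $5/18$. A
single firm that pledges attracts nonshoppers until its optimal price is
$1/3$, since $x(1/3)=5/18$. Compared with a fee firm that makes the same
offer, it earns 20 percent less per customer and has 60 percent more
customers. Its profit is 28 percent higher, as $J(5/18)=25/32$.

\section{Welfare Analysis}\label{s:welfare}

Proposition~\ref{prop:small} shows that the opportunity to pledge has the
same effect as a legal requirement to use linear prices. The welfare
comparison of \citet[Proposition~3]{atayev2021} therefore applies.

\begin{proposition}\label{prop:welfare}
Suppose that demand is regular and that there is a continuum of firms.
Making pledges available lowers profits and total surplus, and raises the
surplus of both shoppers and nonshoppers.
\end{proposition}

A short verification is as follows. Let $x(z)$ and $t(z)$ solve
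\eqref{eq:bench} for $j=L$ and $j=F$, with highest offers $\ox$ and
$\overline t$. Strict concavity of $\phi$ gives
$x(z)<\alpha\ox/(\alpha+\lambda z^{n-1})$ for $z>0$. Hence
$s\geq\ox-e>\beta(\alpha)\ox$, and \eqref{eq:beta} implies
$\ox<\overline t$. It follows that $x(z)<t(z)$ for all $z$, so both types of
buyers gain. Industry profit falls from $(1-\lambda)\overline t$ to
$(1-\lambda)\phi(\ox)$. Total surplus falls because unit prices become
positive, while no search costs are paid in either case.

Firms thus face a prisoner's dilemma. Each gives up the efficient tariff to
attract nonshoppers, and once all have done so each has as many nonshoppers
as before.

\section{Extensions}\label{s:ext}

We first ask whether buyers still gain when they choose how well informed to
be. We then examine the role of regular demand.

\subsection{Information Acquisition}

Consider the market with a continuum of firms. Suppose that every buyer can
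become a shopper at a common cost $c>0$, and that firms do not observe these
decisions. An \emph{interior equilibrium} is a share $\lambda\in(0,1)$
together with an equilibrium for that share in which buyers are indifferent:
\begin{equation}\label{eq:indiff}
 e-\int_0^1nz^{n-1}x(z)\,dz=c .
\end{equation}
Every buyer then obtains $S-e$. With regular demand,
Proposition~\ref{prop:small} implies that all firms pledge in any interior
equilibrium.

\begin{proposition}\label{prop:info}
Suppose that demand is regular and that $J$ is strictly decreasing on
$(0,x^m]$. Both conditions hold if $0\leq qq''\leq\frac32(q')^2$. For every
interior equilibrium with pledges, the market without pledges has an
interior equilibrium in which all buyers are strictly better off.
\end{proposition}

We show in the appendix that, for the same mean offer, comparing offers is
more rewarding under two-part tariffs than under linear prices. Buyers
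therefore keep acquiring information until the mean offer is lower. Both
markets may have several equilibria, and the proposition does not rank all
pairs of them.

\subsection{Irregular Demand}

Regularity enters Propositions~\ref{prop:rank} and \ref{prop:small} only
through the inequality $J<1$. Up to the case of equality, this condition is
also necessary for fees to disappear from all markets with small firms.

\begin{proposition}\label{prop:sharp}
If $J(x_0)>1$ for some $x_0$, then for every $n$ there are $\lambda$ and $s$
such that the market with a continuum of firms has an equilibrium in which
no firm pledges.
\end{proposition}

The proof is in the appendix. Increasing elasticity does not exclude this
case. The demand $q(p)=1-\sqrt p$ has increasing elasticity, but
$J(x(p))=1+\sqrt p/6+O(p)$ near zero. For this demand the ranking is also
reversed in an oligopoly. By Lemma~\ref{lem:basic}(iv) and
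Proposition~\ref{prop:rank}, fee firms earn more than no-fee firms when $s$
is small enough.

\section{Conclusion}\label{s:concl}

When buyers can see the form of a tariff before they see its level, and
marginal revenue is decreasing, firms that give up fixed fees earn more than
firms that keep them. If firms are small, this eliminates two-part tariffs
at any positive search cost. We have assumed identical demands and a single
kind of pledge. What happens when firms can advertise any level of the fee,
while the unit price stays hidden, remains open.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

We use the known fact that a nonshopper buys from a firm that minimizes
$w_j=\max\{x_j,r_j\}$ \citep{armstrong2017,choietal2018}. Indeed, let
$w_j<w_i$. If $w_i=r_i$, she never reaches firm $i$. If $w_i=x_i$, she does
not accept $x_i$ before visiting $j$, where she finds a better offer.

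\emph{Step 1: profits are positive.} Offers are nonnegative, so $r_j\geq s$,
with equality if and only if $x_j=0$ for sure. A firm with $a_i>0$ earns a
positive profit from a small positive offer. Hence $r_i>s$. This firm has
the lowest index, so no firm offers zero for sure. Every firm can then earn
a positive profit from shoppers.

\emph{Step 2: $\ox\leq\rho$.} Let firms 1 and 2 have the two lowest indices,
and suppose that $\ox>\rho$. A firm $k$ that offers $x>\rho$ sells only if
$x_j\geq x$ for each $j\in\{1,2\}\setminus\{k\}$. Thus $\Pi_k\leq SG_j(x)$
whenever such an offer is optimal. If $\ox_k=\ox$, it follows that each such
$j$ has an atom at $\ox$. Applying this once more, we find that firms 1 and
2 both have an atom at $\ox$.

Firm 1 sells with positive probability at $\ox$, and only when $x_2=\ox$. By
moving its atom slightly below $\ox$, firm 2 wins these buyers and keeps its
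own. This is a profitable deviation.

\emph{Step 3: nobody searches twice.} After her first visit a nonshopper
faces only indices of at least $\rho$. She continues only while all offers
she has seen are at least $\rho$. Suppose that a positive mass move on from
a first firm $i$ to a firm $j$. By Step 2, firm $i$ has an atom at $\rho$
and $r_j=\rho$. Since $\E(\rho-x_j)^+=s>0$, a positive mass of them buy
elsewhere. If firm $i$ instead offers slightly less than $\rho$, it sells to
every nonshopper who reaches it and loses no shoppers. This is again
profitable.

A nonshopper who starts at $i$ therefore expects the surplus $S-e_i$. She
could obtain $S-e_j$ by starting at $j$ and buying there. This proves (i).

\emph{Step 4: parts (ii) and (iii).} Let $0<x\leq\min\{\rho,S\}$. If $x$ is
feasible for firm $i$, any lower offer attracts at least $a_i+\Lambda_i(x)$
buyers. Taking the limit gives
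\begin{equation}\label{eq:nodev}
 \phi_i(x)[a_i+\Lambda_i(x)]\leq\Pi_i .
\end{equation}
For a no-fee firm the inequality extends to $x>x^m$, because $\phi$ is
constant there and $\Lambda_i$ is nonincreasing. By Step 3, the offer $x$
itself attracts at most $a_i+\Lambda_i(x)$ buyers. Hence \eqref{eq:nodev} is
an equality for almost all offers of firm $i$. Its left-hand side is upper
semicontinuous, so equality holds on the whole support, which cannot contain
zero. This proves (ii).

It also shows that each firm almost surely serves all shoppers whenever its
offer is weakly best. Ties for the best offer thus have probability zero,
which gives (iii).

\emph{Step 5: part (iv).} Choose a firm $i$ with $\ox_i=\ox$, taking one
with an atom at $\ox$ if possible. If $\Lambda_i(\ox)>0$, all its rivals
have an atom at $\ox$, and then so does $i$. This contradicts (iii). Hence
$B_i(\ox)=0$, that is, $\Pi_i=a_i\phi_i(\ox)$. In particular $a_i>0$, so
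every rival has $r_j\geq\rho\geq\ox$ and $e_j=r_j-s\geq\ox-s$.

If $\ox>2s$, Markov's inequality gives $G_j(\ox-2s)\geq1/2$ for $j\neq i$.
By \eqref{eq:nodev} and concavity,
\[
 a_i\phi_i(\ox)\geq(a_i+\lambda2^{1-n})\left(1-\frac{2s}{\ox}\right)
 \phi_i(\ox).
\]
Since $a_i\leq1$, the bound on $\ox$ follows.

\subsection{Proof of Proposition \ref{prop:rank}}

\emph{Firms with the same format.} Let $i$ and $j$ have the same format. If
$\Pi_i<\Pi_j$, then $B_i-B_j$ is strictly increasing over their positive
feasible offers, contrary to Lemma~\ref{lem:cross}. Hence profits are equal
and $B_i-B_j$ is constant. The first statement of Lemma~\ref{lem:cross},
applied in both directions, shows that this constant is zero. Thus
$a_i=a_j$.

The common function $B_i=B_j$ has at most one zero $y^*$ among feasible
offers. If it has one, label the firms so that $G_i(y^*)\leq G_j(y^*)$. At
any other point of $i$'s support we have $\Lambda_i>0$, hence $H>0$, and
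\eqref{eq:two} gives $G_i\leq G_j$. Lemma~\ref{lem:dom} yields $G_i=G_j$.

\emph{Existence.} We use the theorem of \citet{simonzame1990}. Consider
finitely many players with compact metric strategy spaces and a bounded,
upper hemicontinuous payoff correspondence with nonempty, compact and convex
values. The theorem states that some measurable selection from this
correspondence defines a game with a mixed-strategy equilibrium.

Consider an auxiliary game between the firms and one further player. This
player chooses $a\in\mathbb R^n_+$ with $\sum_ia_i=1-\lambda$ and a forecast
$f\in[0,S]^n$, and receives $-\sum_ia_ix_i-\sum_i(f_i-x_i)^2$. Let $\rho$ be
$s$ plus the second-lowest coordinate of $f$. Firm $i$ receives
$\phi_i(x_i)(a_i\tau_i+\lambda\sigma_i)$. Here $\sigma$ is any probability
vector on the firms with the lowest offer. The number $\tau_i$ is one if
$x_i<\rho$, zero if $x_i>\rho$, and anything in $[0,1]$ if $x_i=\rho$.

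The theorem applies. In the resulting equilibrium $f$ is the vector of mean
offers, and $a$ puts weight only on firms with the lowest mean. Let
$\overline a=\E a$. A firm with $\overline a_i>0$ has a positive payoff and
hence a positive mean offer. All means are then positive, and so are all
firms' payoffs.

Offers above $\rho$ attract only shoppers. If $\ox>\rho$, positive payoffs
would force all firms to have an atom at $\ox$, and one of them would gain
by undercutting. Hence $\ox\leq\rho$. The argument of Step 4 above now gives
\eqref{eq:nodev}, with $\overline a_i$ in place of $a_i$ and with equality
for almost all offers. It also shows that ties for the best offer have
probability zero.

Now use these offer distributions in the original game. A firm whose mean is
at least the second-lowest has index $e_j+s\geq\rho$. A firm with a strictly
lower mean has an index below $\rho$. The firms with the lowest mean thus
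have the lowest index, and $\rho$ is the second-lowest index. Let
nonshoppers start according to $\overline a$, follow Weitzman's rule and
stop when indifferent. Each firm then earns its auxiliary payoff. By
\eqref{eq:nodev}, no offer $x\leq\rho$ earns more. An offer above $\rho$
earns nothing, since its visitors search again and find a better one. We
therefore have a pricing equilibrium.

\subsection{Proof of Proposition \ref{prop:olig}}

For each number $m$ of pledges fix a pricing equilibrium, and use it, up to
relabeling, after every profile with $m$ pledges. Denote its profits by
$\Pi_L(m)$ and $\Pi_F(m)$. Take the smallest $m<n$ with
$\Pi_F(m)\geq\Pi_L(m+1)$, or $m=n$ if there is none. With $m$ pledges no
firm gains from switching, so an equilibrium exists.

Let $\delta=\min\{s,S-x^m\}$. Since $\rho\geq s$ and $\phi_i\geq\phi$,
Lemma~\ref{lem:basic}(ii) shows that in every pricing equilibrium
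\begin{equation}\label{eq:floor}
 \Pi_i\geq a_i\phi(\delta).
\end{equation}
In particular, some firm earns at least $\alpha\phi(\delta)$.

\emph{Part (i).} For small $s$, each firm earns $\alpha s/\beta(\alpha)$ if
nobody pledges. Consider any pricing equilibrium after one pledge. All
constants below depend only on $q$, $n$ and $\lambda$. Taylor expansion
gives
\[
 \frac1{\phi(x)}=\frac1x+\kappa+O(x),\qquad J(x)=1+O(x^2),\qquad
 \kappa=-\frac{q'(0)}{2q(0)^2}>0 .
\]
By Lemma~\ref{lem:basic}(iv), $\ox=O(s)$. Proposition~\ref{prop:rank} then
gives $\Pi_F=\Pi_L(1+O(s^2))$. By \eqref{eq:floor}, both profits are at
least a positive constant times $s$. Every point of a firm's support is at
least as large as its profit. Hence both profits, and all points of
$I=[\min_i\ux_i,\ox]$, lie between two positive multiples of $s$.

Let $D=B_L-B_F$. By \eqref{eq:J}, $D'=O(s)$ on $I$. By
Lemma~\ref{lem:cross}, $D(\ux_L)\leq0\leq D(\ux_F)$, so $D$ has a zero in
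$I$. Therefore $|D|\leq Ks^2$ on $I$ for some constant $K$. Evaluating $D$
at its zero gives $a_L-a_F=\kappa\Pi_L+O(s^2)$. Put $b=a_F-Ks^2$. Since
$a_L+(n-1)a_F=n\alpha$, we have
\[
 b=\alpha-\frac{\kappa\Pi_L}{n}+O(s^2).
\]
Thus $\alpha/2\leq b\leq\alpha-\varepsilon s$ for some constant
$\varepsilon>0$ and all small $s$.

Let $i$ be the firm in Lemma~\ref{lem:basic}(iv). From $B_i(\ox)=0$ we get
$B_F(\ox)=O(s^2)$, and so $\ox=(\Pi_F/b)(1+O(s^2))$. Choose a rival $j$ of
$i$, taking a fee firm if $n\geq3$. Then $\lambda G_j^{n-1}$ equals
$\Lambda_L$ if $n\geq3$, and $\Lambda_i$ if $n=2$. In both cases
\[
 \lambda G_j(x)^{n-1}\leq B_F(x)+Ks^2=\frac{\Pi_F}{x}-b\qquad\text{on }I .
\]
The random variable $G_j(x_j)$ is stochastically at least as large as a
uniform variable on $[0,1]$. It follows that
$e_j\leq(\Pi_F/b)(1-\beta(b))$. As $\beta$ is decreasing,
\[
 s\geq\ox-e_j\geq\frac{\Pi_F}{b}\left(\beta(\alpha)+O(s^2)\right).
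\]
We conclude that, for small $s$,
\[
 \Pi_L\leq\frac{(\alpha-\varepsilon s)s}{\beta(\alpha)}\,(1+O(s^2))
 <\frac{\alpha s}{\beta(\alpha)} .
\]
A single pledge is therefore unprofitable.

\emph{Part (ii).} Consider a pricing equilibrium with $k$ fee firms, where
$2\leq k<n$. They have a common distribution, so Lemma~\ref{lem:basic}(iii)
implies $\Lambda_F(\ox_F)=0$ and hence $a_F>0$. Their mean offer $e$ is
therefore the lowest in the market, which gives $e\leq x^m$. Their common
index is $\rho=e+s$. Thus $e+\delta\leq\min\{\rho,S\}$, and
Lemma~\ref{lem:basic}(ii) gives $a_F\leq\Pi_F/(e+\delta)$.

Let $y$ be the largest point of their support that does not exceed
$e+\delta/2$. Then
\[
 \Lambda_F(y)=\frac{\Pi_F}{y}-a_F
 \geq\frac{\Pi_F}{e+\delta/2}-\frac{\Pi_F}{e+\delta}
 \geq\frac{\delta\,\Pi_F}{2S^2}>0 .
\]
By Lemma~\ref{lem:basic}(iii), fee firms have no atom at $y$. Markov's
inequality gives
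\[
 G_F(y)=\Pr(x_F>e+\delta/2)\leq\gamma,\qquad\text{where}\quad
 \gamma=\frac{x^m}{x^m+\delta/2}<1 .
\]
Since $\Lambda_F(y)\leq G_F(y)^{k-1}$, we obtain
\begin{equation}\label{eq:exp}
 \delta a_F\leq\Pi_F\leq\frac{2S^2}{\delta}\,\gamma^{k-1}.
\end{equation}

By Proposition~\ref{prop:rank}, a fee firm that switches to a pledge earns
at least as much as any other firm in the ensuing pricing equilibrium. By
\eqref{eq:floor} it earns at least $(1-\lambda)\phi(\delta)/n$. An
equilibrium with $2\leq k<n$ therefore requires
\[
 \gamma^{k-1}\geq\frac{(1-\lambda)\,\delta\,\phi(\delta)}{2S^2n},
\]
so that $k=O(\ln n)$.

If $k=n$, each firm earns at most $S/n$. After one pledge, \eqref{eq:exp}
shows that $(n-1)a_F\to0$ as $n\to\infty$. The pledging firm has
$a_L\to1-\lambda$, and by \eqref{eq:floor} its profit is bounded away from
zero. Hence $k=n$ is not an equilibrium for large $n$. Enlarging $C$ covers
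the remaining values of $n$.

\subsection{Proof of Proposition \ref{prop:small}}

\emph{Step 1: offers.} Suppose that (a)--(c) hold and that all formats in
use earn positive profits. This is true in any equilibrium. Indeed, by (c)
some format in use has $a_j>0$, so $r=r_j\geq s$ and its profit is positive.
By (d) the same holds for any other format in use.

Let $G(x)$ be the share of market offers that are at least $x$, and let
$\ox$ be the top of their support. There is no atom, since it would be
profitable to undercut it. The mass of shoppers attracted by $x$ is thus
$\Lambda(x)=n\lambda G(x)^{n-1}$, which is continuous and vanishes at $\ox$.
Positive profits then require $\ox\leq r$.

Under either format a small positive offer is profitable, and an offer above
$r$ earns nothing. Hence $r_j=e_j+s$ for both formats. With $B_j$ defined as
before, $\Lambda\leq B_j$ on $(0,\min\{r,S\}]$, with equality at the optimal
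offers of format $j$.

\emph{Step 2: profits.} Suppose that $\Pi_F\geq\Pi_L$. By \eqref{eq:J} and
Lemma~\ref{lem:J}, $D=B_L-B_F$ is strictly increasing. Any optimal offers
$x_L$ and $x_F$ satisfy $D(x_L)\leq0\leq D(x_F)$, and hence $x_L\leq x_F$.
At least one of the two offer distributions is atomless, so $e_L<e_F$. By
(b), $a_F=0$. The largest optimal offer of a fee firm is at least $\ox$, and
so it attracts no shoppers either. This contradicts $\Pi_F>0$.

Thus $\Pi_L>\Pi_F$, and (d) gives $\theta_L=1$. Then $a_L=1-\lambda$,
$r=e_L+s$ and $\ox=\min\{r,x^m\}$. Equality of profits on the support yields
\eqref{eq:bench}.

\emph{Step 3: existence.} Let all firms pledge and make the offers in
\eqref{eq:bench}, with mean $e$. Set $a_L=1-\lambda$ and $r=e+s$. It remains
to specify the unused format. For $a\geq0$, let $M(a)$ be the set of means
of distributions on the maximizers of $\phi_F(x)[a+\Lambda(x)]$ over
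$[0,\min\{r,S\}]$. This correspondence is upper hemicontinuous, and its
values are nonempty compact intervals. As $a\to\infty$ they converge to
$\min\{r,S\}>e$.

If $M(0)$ contains a point that is at least $e$, set $a_F=0$. Otherwise the
intermediate value theorem for such correspondences gives an $a_F$ with
$e\in M(a_F)$. With the corresponding distribution, (a)--(c) hold. Steps 1
and 2 then give $\Pi_L>\Pi_F$, so (d) holds too.

\subsection{Proof of Proposition \ref{prop:info}}

Let $x(z)$ be the offers in an interior equilibrium with pledges, and let
$e$ be their mean. Put $w=z^{n-1}$. By \eqref{eq:bench}, $1/\phi(x)$ is an
increasing affine function of $w$. The derivative of $1/x$ with respect to
$1/\phi(x)$ is $1/J(x)$. As $w$ rises, $x$ falls and $J(x)$ rises. Hence
$1/x$ is strictly concave in $w$.

Without pledges the mean fee is $(1-\beta)\min\{s/\beta,S\}$, where
$\beta=\beta(\alpha)$ rises continuously from zero to one with the share of
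shoppers. The mean fee thus falls continuously and strictly from $S$ to
zero. Choose the share $\lambda_1$ at which it equals $e$, and denote the
fees at this share by $t(z)$. Then $1/t$ is affine in $w$, and
\[
 t(0)=\min\{e+s,S\}\geq\min\{e+s,x^m\}=x(0).
\]
The function $1/x-1/t$ is strictly concave in $w$ and nonnegative at zero.
It takes both signs, because the means are equal. There is therefore a
$w_0\in(0,1)$ with $t>x$ for $0<w<w_0$ and $t<x$ for $w>w_0$. Consequently
\[
 \int_0^1nz^{n-1}(t-x)\,dz=n\int_0^1(z^{n-1}-w_0)(t-x)\,dz<0 .
\]
By \eqref{eq:indiff}, the gain from becoming a shopper in the market without
pledges exceeds $c$ at $\lambda_1$. This gain is continuous in the share of
shoppers and bounded by the mean fee, which tends to zero as the share tends
to one. It thus equals $c$ at some $\lambda_2\in(\lambda_1,1)$. At
$\lambda_2$ the mean fee is below $e$, as required.

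It remains to check the sufficient condition. Let $\chi=qq''/(q')^2$, and
suppose that $0\leq\chi\leq3/2$. Demand is regular because $\chi\leq2$. We
have $p\eta'=\eta+(1-\chi)\eta^2$, and convexity of $q$ gives
$x(p)\geq\pi(p)(1+\eta/2)$. For $0<p<p^m$ it follows that
\[
 p\,\frac{d\ln J(x(p))}{dp}
 =-\frac{p\eta'}{1-\eta}+\frac{2\pi}{x}-2(1-\eta)
 \leq\eta^2\left(\frac1{2+\eta}-\frac{2-\chi}{1-\eta}\right)<0 .
\]

\subsection{Proof of Proposition \ref{prop:sharp}}

Note that $x_0<x^m$. Choose $\lambda$ so small that $J>1$ on
$I=[\alpha x_0/(\alpha+\lambda),x_0]$, and let $s=\beta(\alpha)x_0$. Let all
firms charge the fees in \eqref{eq:bench}, with $a_F=1-\lambda$. Their
support is $I$, and $r=x_0$. Specify the unused format $L$ as in Step 3 of
the proof of Proposition~\ref{prop:small}, with $\phi$ in place of $\phi_F$.
This is possible because $\phi$ is strictly increasing on $[0,x_0]$. Then
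(a)--(c) hold, both profits are positive, and all optimal offers lie in $I$.

If $\Pi_L\geq\Pi_F$, then $B_F-B_L$ is strictly increasing on $I$ by
\eqref{eq:J}. Step 2 of the same proof, with the formats exchanged, gives
$a_L=0$ and $\Pi_L=0$, a contradiction. Hence $\Pi_F>\Pi_L$, and (d) holds.

\newpage

\end{document}
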